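# Trading Selections for Quality in Mixture Models for Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A collaborative filtering system typically sees only a few selections by each user. We determine, up to logarithmic factors, how good its recommendations can be in the mixture model with $k$ overlapping clusters. This answers the closing question of Kleinberg and Sandler's paper on that model.

When their independence and imbalance parameters are constant, the best approximation factor with $s$ selections per user is $(k^3/s)^{1/4}$ for $k\le s\le k^3$. For $s<k$ its exponent follows an infinite staircase, with plateaus at $k^{2/3},k^{3/5},k^{4/7},\dots$. In particular, the familiar item-to-item rule attains factor $O(k^{2/3})$ from two selections per user, and no algorithm does substantially better from $k^{1/3}$ selections. We also determine the dependence on cluster imbalance and, from quasi-polynomial size upward, on the number of items. The curve is attained in polynomial time when the clusters are known, and with polynomially many users when they are not.

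**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; H.3.3 [Information Storage and Retrieval]

**General Terms:** Algorithms, theory

**Keywords:** Collaborative filtering, mixture models, sample complexity, convex programming, random codes

## 1. INTRODUCTION

**Recommending from short histories.** A service with millions of customers may know very little about any one of them. Most histories are too short to identify a customer's tastes, yet the service must recommend something. It is then natural to ask what fraction of the best possible utility can be secured, and how this fraction grows with the history.

Kleinberg and Sandler [9] described the two ends of this trade-off in the mixture model of Hofmann and Puzicha [5]. With $k$ clusters, recommending the most popular item secures an $\Omega(1/k)$ fraction of the optimum. With known, well-conditioned clusters, $O(k^5)$ selections per user secure nearly all of it. They ended by asking how much data a $1/b$ fraction requires when $b<k$.

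Earlier work leaves this range open. Kumar et al. [10] obtained a fraction of order $1/\sqrt k$ from two selections, but their clusters are disjoint, as are those of [8]. Work on inference in topic models, such as that of Arora et al. [1], aims to estimate a user's preferences accurately, which is impossible in the range that concerns us. General characterizations of decision problems over convex models [2] hold up to polynomial factors, and so do not determine exponents.

**Mixture models.** We follow [9]. There are $M$ items, $k$ clusters and $N$ users. Each column of the $M\times k$ *weight matrix* $W$ is a distribution over items. A user has a distribution $p$ over clusters and makes $s$ independent selections from $Wp$. Recommending item $i$ to her has *utility* $(Wp)_i$, and $\mathrm{OPT}(p)=\max_i(Wp)_i$. Two parameters describe $W$.

- *Cluster independence.* We require $\|Wx\|_1\ge\Gamma\|x\|_1$ for all $x\in\mathbb R^k$.
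- *Cluster imbalance.* We require the largest entries of any two columns to be within a factor $\mathcal W$ of each other.

Call $W$ *admissible* if it meets both requirements and has $k$ columns and at most $M$ rows. We write $M=\infty$ when the number of items is unrestricted. This is the setting of [9], where $s$ may not depend on the catalog.

A *rule* is a randomized map from $s$ selections to an item. It has *factor* $b$ if its expected utility is at least $\mathrm{OPT}(p)/b$ for every $p$. Let $b^*$ be the infimum of those $b$ for which every admissible $W$ has a rule of factor $b$. This describes *semi-omniscient* algorithms, which are given $W$. Under the *strong benchmark*, an algorithm sees only the histories and is judged by total utility.

**Our results.** Fix $\Gamma<1$ and $\mathcal W$, and let $M=\infty$. Up to powers of $\log k$, the best factor is as follows.

| Selections per user | Best factor |
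|---|---|
| $1\le s\le k^{1/3}$ | $k^{2/3}$ |
| $k^{1/3}\le s\le k^{1/2}$ | $(k^2/s)^{2/5}$ |
| $k^{1/2}\le s\le k^{3/5}$ | $k^{3/5}$ |
| $k^{3/5}\le s\le k^{2/3}$ | $(k^2/s)^{3/7}$ |
| $k^{2/3}\le s\le k^{5/7}$ | $k^{4/7}$ |
| $\vdots$ | $\vdots$ |
| $k\le s\le k^3$ | $(k^3/s)^{1/4}$ |

Plateaus and slopes alternate, with a breakpoint at $s=k^{1-2/j}$ for every integer $j\ge3$.

Reading the table backward answers the question of [9]. For $b=k^\gamma$, the number of selections needed is, up to logarithmic factors,

- $k^3/b^4$, if $0<\gamma<1/2$;
- $k^2/b^{2+1/t}$, if $\frac{t+1}{2t+1}<\gamma<\frac{t}{2t-1}$ for an integer $t\ge2$;
- one, if $\gamma>2/3$.

Smaller catalogs help, but only after the first plateau. When $M$ is quasi-polynomial in $k$, the factor is $k^{2/3}$ up to $s=k^{1/3}$, then $k/s$ up to $s=\sqrt k$, and then $(k^2/s)^{1/3}$ up to $s=k^2$. Theorem 2.1 gives one formula covering these cases, the catalog sizes between them, and every $\mathcal W$.

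The same curve governs the strong benchmark, at the cost of one more selection per user. On the first plateau it is attained by a simple item-to-item rule in the spirit of [12]: recommend whatever most often follows the user's first selection.

## 2. THE TRADE-OFF: OVERVIEW

This section states the main theorem, explains its exponents informally, and proves the basic fact about $\Gamma$ that our algorithms use. Throughout, $\log$ has base 2 and $C$ is a sufficiently large absolute constant.

**The formula.** Define
$$\beta_{\rm lin}=\Big(\frac{k^3\mathcal W^2}{s}\Big)^{1/4},\qquad \beta_{\rm cat}=\Big(\frac{k^2\mathcal W^2\ln M}{s}\Big)^{1/3}+\frac{k\mathcal W\ln M}{s},$$
$$\beta_t=\Big[(k\mathcal W)^t\max\{k,(k/s)^t\}\Big]^{1/(2t+1)}\qquad(t=0,1,2,\dots),$$
and let $\beta=\min\{1+\beta_{\rm lin},\ 1+\beta_{\rm cat},\ \inf_t\beta_t\}$.

**THEOREM 2.1.** *Let $k\ge2$, $s\ge1$, $\mathcal W\ge1$, $0<\Gamma<1$ and $2\le M\le\infty$.*

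*(a) $b^*\le C\beta\sqrt{\log k}/\Gamma$, and a polynomial-time semi-omniscient algorithm attains this bound.*

*(b) If $\ln M\ge C\log^2\big(ks\mathcal W/(1-\Gamma)\big)$, then $b^*\ge\sqrt{1-\Gamma}\,\beta/(C\log^3k)$.*

*(c) If $M=\infty$ and $s\ge k\mathcal W^2\log^4k$, then $b^*=\Theta(1+\beta_{\rm lin})$, with constants depending only on $\Gamma$.*

To recover the table, put $\mathcal W=1$ and $s=k^\sigma$ with $\sigma<1$. The exponent of $\beta_t$ is the larger of $\frac{t+1}{2t+1}$ and $\frac{t(2-\sigma)}{2t+1}$. The first decreases with $t$ and the second increases. Hence for $1-\frac1t\le\sigma\le1-\frac1{t+1}$ the least exponent is
$$\min\Big\{\frac{t+1}{2t+1},\ \frac{(t+1)(2-\sigma)}{2t+3}\Big\}.$$
This touches the exponent $(3-\sigma)/4$ of $\beta_{\rm lin}$ at the right end of each plateau and lies below it elsewhere.

**Where the exponents come from.** The following picture is only a guide to the proofs. Take $\mathcal W=1$ and measure utility in units of the largest weight. A user spreads most of her preference evenly over background clusters. She also gives $\tau=b^2/k^2$ to each cluster in a hidden set $S$ of size about $k/b$. An item serving all of $S$ is worth $b/k$, while a blind guess is worth $1/k$. Each candidate cluster has a marker, which appears at rate about $1/k$, plus $\tau$ if the cluster lies in $S$.

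An algorithm can beat a blind guess in two ways. It can pool weak evidence about many clusters. This works once $sk\tau^2\ge1$, that is, once $b\ge\beta_{\rm lin}$.

It can also bet on a single cluster whose marker appeared $t$ times. The bet is reliable enough when $(k\tau)^t\ge k/b$, and it is available often enough when $(s\tau)^t\ge1/b$. Together these conditions say $b\ge\beta_t$. The first does not involve $s$, which accounts for the plateaus.

**Cluster independence and Euclidean norms.** Theorem 3.3 of [9] gives a left inverse of $W$ with entries bounded by $1/\Gamma$. The same bound holds for the Euclidean length of whole columns. The Gaussian averaging below is a classical device [13].

**LEMMA 2.2.** *For every matrix $X$ with rows $X_1,\dots,X_k$,*
$$\sum_i\|(WX)_i\|_2\ge\Gamma\sum_c\|X_c\|_2.\tag{1}$$
*Moreover, there is a matrix $B$ with $BW=I$ whose columns have Euclidean norm at most $1/\Gamma$.*

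*Proof.* Apply the definition of $\Gamma$ to $Xg$, where $g$ is a standard Gaussian vector. Taking expectations and using $\mathbf E|\langle v,g\rangle|=\sqrt{2/\pi}\,\|v\|_2$ gives (1).

The products $BW$, over matrices $B$ obeying the column bound, form a compact convex set. If $I$ is outside this set, separation gives a $k\times k$ matrix $X$ with
$$\operatorname{tr}X>\max_B\operatorname{tr}(BWX)=\Gamma^{-1}\sum_i\|(WX)_i\|_2.$$
By (1), the right side is at least $\sum_c\|X_c\|_2\ge\operatorname{tr}X$, a contradiction. ■

## 3. SEMI-OMNISCIENT ALGORITHMS

We use the following conventions in this section.

- Utilities are divided by the largest entry of $W$. Item $i$ then has a row $a_i\in[0,1]^k$ and utility $\langle a_i,p\rangle$.
- The *top item* of cluster $c$ maximizes $a_{ic}$. This maximum is at least $1/\mathcal W$.
- $\mathcal Y$ is the set of nonnegative vectors dominated coordinatewise by a convex combination of the rows $a_i$. To *play* $y\in\mathcal Y$ is to draw an item from such a combination. The expected utility is at least $\langle y,p\rangle$.

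All optimization problems below are convex programs of polynomial size. We treat their solutions as exact. Every utility guarantee is $\Omega(1/(k\mathcal W))$, so polynomially many bits of precision suffice.

### 3.1 Algorithm

Take $B$ from Lemma 2.2 and define
$$T_{cd}=\Gamma^2\sum_iB_{ci}^2W_{id},\qquad R_c=1+\sum_dT_{cd}.$$
Each column of $T$ sums to at most 1, so $\sum_cR_c\le2k$. Jensen's inequality and $BW=I$ give $T_{cc}\ge\Gamma^2$. This is a fractional form of Dor's theorem on disjoint sets in $L_1$ [3].

Independently give each selection at most one *tag*: item $i$ receives tag $c$ with probability $\Gamma^2B_{ci}^2/R_c$. A selection by user $p$ thus has tag $c$ with probability
$$\pi_c=(Tp)_c/R_c\ge\Gamma^2p_c/R_c.\tag{2}$$
Write $n=s\Gamma^2$.

**ALGORITHM 1.**

*Input:* $W$, a user's $s$ selections, a number $b\ge1$, and an integer $1\le t\le s$.

*Output:* One item.

*Description:* Apply one of the following three rules, chosen uniformly.

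1. *Hedge.* Play the vector $y^0\in\mathcal Y$ maximizing $\sum_cR_c\ln y_c$.
2. *Project.* Let $\hat p$ be the average of the columns of $B$ indexed by the selections. Play the vector $y\in\mathcal Y$ maximizing $\langle y,\hat p\rangle-\frac\theta2\|y\|_2^2$, where $\theta=b/(2\sqrt{kn})$.
3. *Bet.* Form $t$ disjoint batches of $s_0=\lfloor s/t\rfloor$ selections. Choose $j$ uniformly from $\{1,\dots,t\}$. Choose $c$ uniformly from the set $F_j$ of tags present in each of the first $j$ batches. With probability $1/2$, recommend the top item of $c$. Otherwise draw $d$ with probability $T_{cd}/R_c$ and recommend the top item of $d$. If no $c$ or no $d$ is drawn, recommend any item.

The first rule is a weighted proportionally fair allocation among the clusters [7].

### 3.2 Analysis of the algorithm

**THEOREM 3.1.** *Algorithm 1 has factor $15b$ in each of the following cases:*

*(i) $b\ge k$;*

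*(ii) $b\ge\beta_{\rm lin}/\sqrt\Gamma$;*

*(iii) $s\le k$ and $b\ge4\sqrt t\,\beta_t/\Gamma$.*

We prove one lemma for each rule. Fix $p$ and let $a$ be the row of an optimal item. Let $V$ be the sum of the expected utilities of the three rules, so the algorithm earns $V/3$. Put $\tau=b^2V/k$. Call $c$ *heavy* if $p_c\ge\tau R_c$, and *light* otherwise. Let $\alpha\in\mathcal Y$ be $a$ with its light coordinates set to zero.

**LEMMA 3.2.** *The first rule alone has factor $2k$. Also $V\ge1/(2k\mathcal W)$, and $\mathrm{OPT}(p)\le\sqrt2\,bV+\langle\alpha,p\rangle$.*

*Proof.* First-order optimality of $y^0$ gives $\sum_cR_ca_{ic}/y^0_c\le\sum_cR_c\le2k$ for every item $i$. Thus $y^0_c\ge a_{ic}/(2k)$ for all $i$ and $c$, which proves the first two claims. By Cauchy–Schwarz,
$$\sum_{c\text{ light}}a_cp_c\le\Big(\sum_c\frac{R_ca_c}{y^0_c}\Big)^{1/2}\Big(\sum_{c\text{ light}}\frac{y^0_cp_c^2}{R_c}\Big)^{1/2}\le\sqrt{2k\tau V}=\sqrt2\,bV.\quad■$$

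**LEMMA 3.3.** $\langle\alpha,p\rangle\le V+\sqrt{k/n}\,/\,b$.

*Proof.* Put $\xi=\hat p-p$. By Lemma 2.2, $\mathbf E\xi=0$ and $\mathbf E\|\xi\|_2^2\le1/n$. Optimality of $y$ in the second rule gives $\langle\alpha-y,\hat p-\theta y\rangle\le0$. Since $\alpha_c\le p_c/\tau$ for every $c$,
$$\langle\alpha,\hat p\rangle\le\theta\langle\alpha,y\rangle+\langle y,p\rangle+\langle y,\xi\rangle-\theta\|y\|_2^2\le\Big(1+\frac\theta\tau\Big)\langle y,p\rangle+\frac{\|\xi\|_2^2}{4\theta}.$$
Taking expectations gives $\langle\alpha,p\rangle\le V+\theta k/b^2+1/(4\theta n)$. Now substitute the value of $\theta$. ■

For the third rule, the danger is that worthless tags repeat often and crowd out the useful ones. The random choice of $d$ handles this, because it turns any frequent tag into utility.

**LEMMA 3.4.** *If $n\tau\le1$ and $b\ge4\sqrt t\,\beta_t/\Gamma$, then $\langle\alpha,p\rangle\le2bV$.*

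*Proof.* A batch contains tag $c$ with probability $g_c=1-(1-\pi_c)^{s_0}\le s_0\pi_c$. Put $G_j=\sum_cg_c^j$. A batch contains two distinct tags $c,d$ with probability at most $g_cg_d$, because $1-\pi_c-\pi_d\le(1-\pi_c)(1-\pi_d)$. Hence $\mathbf E[\,|F_j|\mid c\in F_j]\le1+G_j$. By Jensen's inequality, given $j$ the rule chooses $c$ with probability at least $g_c^j/(1+G_j)$.

The top item of $c$ has utility at least $\alpha_cp_c$. The top item of the random $d$ has expected utility at least $\pi_c/\mathcal W\ge g_c/(s_0\mathcal W)$. So for every $j\le t$,
$$2tV(1+G_j)\ge\sum_cg_c^j\alpha_cp_c+\frac{G_{j+1}}{s_0\mathcal W}.\tag{3}$$

Let $z=2s\mathcal WV$. Lemma 3.2 gives $z\ge s/k$. By (3), $G_{j+1}\le z(1+G_j)$, and $G_1\le s$. Therefore
$$1+G_t\le\sum_{j=0}^{t-1}z^j+sz^{t-1}\le t+2sz^{t-1}\le3t\,z^t\max\{k,(k/s)^t\}.$$
For heavy $c$, (2) gives $\pi_c\ge\Gamma^2\tau$. Since $s_0\Gamma^2\tau\le1$ and $s_0\ge s/(2t)$,
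$$g_c\ge\frac{s_0\Gamma^2\tau}2\ge\frac{z\,\Gamma^2b^2}{8tk\mathcal W}.$$
Substituting both estimates in (3) with $j=t$ yields
$$\langle\alpha,p\rangle\le6t^2\Big(\frac{8t}{\Gamma^2}\Big)^t\Big(\frac{\beta_t}b\Big)^{2t+1}bV\le\tfrac32\,t^{3/2}2^{-t}\,bV\le2bV.\quad■$$

*Proof of Theorem 3.1.* We show that $\mathrm{OPT}(p)\le5bV$. Case (i) follows from Lemma 3.2. If $\sqrt{k/n}\le2b^2V$, Lemmas 3.2 and 3.3 give the claim. This condition always holds in case (ii), since there $\sqrt{k/n}\le b^2/(k\mathcal W)$. If it fails in case (iii), then $n\tau<\frac12\sqrt{n/k}\le1$, and Lemmas 3.2 and 3.4 give the claim. ■

### 3.3 Small catalogs

When $\ln M$ is small, little information is needed to name the best item. We exploit this through an information-ratio bound in the style of Russo and Van Roy [14]. The conversion to an algorithm is the known method of exploration by optimization [11, 16].

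Set $v=\lceil\beta_{\rm cat}/\Gamma\rceil$ and $\Xi=2k\mathcal W/(v\Gamma)^2+2/\Gamma$. Let $\mathcal Y'$ consist of those $y\in\mathcal Y$ whose coordinates are all at least $1/(2k\mathcal W)$.

**LEMMA 3.5.** *Let a random item $J$ and a random cluster $D$ have any joint law, and let $X$ be drawn from column $D$ of $W$. Let $I$ be the mutual information between $J$ and $X$, in nats. Then some $y\in\mathcal Y'$ satisfies $\mathbf E\,a_{JD}\le2v\,\mathbf E\,y_D+\Xi I$.*

*Proof.* Let $\bar p$ be the law of $D$, and $p^J$ its law given $J$. Put $x^J=p^J-\bar p$ and $\bar a=\mathbf E\,a_J$. Call $c$ *rare* if $\bar a_c<1/v$. Any other cluster contributes at most $\bar p_c\le v\bar a_c\bar p_c$ to $\mathbf E\,a_{JD}$. Therefore
$$\mathbf E\,a_{JD}\le v\langle\bar a,\bar p\rangle+\sum_{c\text{ rare}}\mathbf E\big[a_{Jc}|x^J_c|\big].\tag{4}$$

Take independent copies $J_1,\dots,J_v$ of $J$, and let $U$ be the matrix with columns $x^{J_l}$. By Cauchy–Schwarz, its row $U_c$ satisfies
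$$\|U_c\|_2\ge\sum_l\frac{a_{J_lc}\,|x_c^{J_l}|}{\big(1+\sum_{l'\ne l}a_{J_{l'}c}\big)^{1/2}}.$$
For rare $c$, independence and Jensen's inequality give $\mathbf E\|U_c\|_2\ge\frac v{\sqrt2}\,\mathbf E[a_{Jc}|x_c^J|]$.

Next put $e_{il}=\sqrt{(Wp^{J_l})_i}-\sqrt{(W\bar p)_i}$ and $H=\sum_{i,l}e_{il}^2$. Squared Hellinger distance is at most relative entropy, so $\mathbf EH\le vI$. Also $|(WU)_{il}|\le2\sqrt{(W\bar p)_i}\,|e_{il}|+e_{il}^2$, whence $\sum_i\|(WU)_i\|_2\le2\sqrt H+H$. By (1), the sum in (4) is at most
$$\frac{\sqrt2}\Gamma\Big(2\sqrt{I/v}+I\Big)\le\frac v{k\mathcal W}+\Xi I.$$
Take $y$ to be the midpoint of $\bar a$ and the average row of the $k$ top items. Every coordinate of the latter is at least $1/(k\mathcal W)$, and the lemma follows. ■

**ALGORITHM 2.**

*Input:* $W$ and selections $X_1,\dots,X_s$.

*Output:* One item.

*Description:*

1. Let $q_1$ be the uniform distribution on items.
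2. For $r=1,\dots,s$, find $y^r\in\mathcal Y'$ and positive distributions $G(\cdot\mid i)$ on items such that
$$a_{jc}\le4v\,y^r_c+\Xi\sum_iW_{ic}\ln\frac{G(j\mid i)}{q_r(j)}\qquad\text{for all }j,c.\tag{5}$$
Then set $q_{r+1}=G(\cdot\mid X_r)$.
3. Play $y^r$ for a uniformly random $r$.

**THEOREM 3.6.** *Algorithm 2 has factor $12v$.*

*Proof.* The constraints (5) are convex. By separation, they are feasible if each convex combination of them can be satisfied strictly. Such a combination is a joint law of $(J,D)$. Take $y$ from Lemma 3.5 and let $G$ be the law of $J$ given $X$. The averaged logarithm is then $I$ plus a relative entropy, so it is at least $I$. The combined constraint holds with slack at least $2v\,\mathbf E\,y_D\ge1/(k\mathcal W)$. This slack lets us make $G$ positive by mixing in a little of the uniform distribution.

Now let $j$ be optimal for $p$. Multiply (5) by $p_c$, sum over $c$, take expectations and average over $r$. The logarithms telescope, giving
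$$\mathrm{OPT}(p)\le4vV+\Xi\ln M/s,\qquad\text{where }V=\frac1s\sum_r\mathbf E\langle y^r,p\rangle.$$
Since $V\ge1/(2k\mathcal W)$ and $v\Gamma\ge\beta_{\rm cat}$, the last term is at most $8vV$. ■

*Proof of Theorem 2.1(a).* Theorem 3.1(i), Theorem 3.1(ii) and Theorem 3.6 cover $\beta_0=k$, $1+\beta_{\rm lin}$ and $1+\beta_{\rm cat}$. Consider $t\ge1$. If $\mathcal W\ge k$, then $\beta_t\ge\beta_0$. If $\mathcal W<k<s$, then $\beta_t\ge\sqrt{k\mathcal W}\ge\beta_{\rm lin}$.

So assume $\mathcal W<k$ and $s\le k$, and use $\beta_t\ge(k^2\mathcal W/s)^{t/(2t+1)}$. If $t>\log k$, this gives $\beta_t\ge\frac12(k^2\mathcal W/s)^{1/2}\ge\beta_{\rm lin}/2$. If $s<t\le\log k$, it gives $\beta_t\ge\beta_1/\sqrt{\log k}$, and we run Algorithm 1 with one batch. Otherwise $t\le\min\{s,\log k\}$, and Theorem 3.1(iii) applies directly. ■

## 4. A MATCHING LOWER BOUND

**THEOREM 4.1.** *Under the hypothesis of Theorem 2.1(b), there are an admissible $W$ and a distribution on users such that the expected utility of every rule is at most $C\log^3k/(\sqrt{1-\Gamma}\,\beta)$ times the expected optimum.*

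This implies Theorem 2.1(b). It also limits the total utility of algorithms that see any number of users. If users are drawn independently from this distribution, the other histories amount to internal randomness.

The main task is to choose the family of possible hidden sets, each of which will be served by an item. If the family is too small, a few selections identify the set. If it is too rich, an algorithm can assemble an item from its best guesses about individual clusters. We intersect random sets from lists of increasing length, as in multilevel coding [6]. Each list is just long enough to conceal which of its members was used.

### 4.1 Construction

Put $\eta=(1-\Gamma)/4$, $m=\lfloor k/2\rfloor$ and $\Lambda=\lceil\log k\rceil$. Given $b=2^h$ with $2\le b\le k$, set
$$\tau=\frac{b^2}{k^2\mathcal W},\quad\kappa=\frac k{b^2},\quad\lambda=\frac{2s\eta}m,\quad\mu=2s\tau,\quad L=\frac\mu\lambda.$$
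Then
$$\tau\kappa=\frac1{k\mathcal W},\qquad L\le\frac{k\tau}{2\eta},\qquad\mu L\le\frac1\eta\Big(\frac b{\beta_{\rm lin}}\Big)^4.\tag{6}$$
We will always choose $b$ so that $\mu L\le1$.

**Bundles.** For $1\le j\le h$, let $E_j=\min\{2^j\kappa\mu L,\ \mu k/b\}$. Let $\mathcal F_j$ be a list of $K_j=\lceil2k^6e^{E_j}\rceil$ independent uniformly random subsets of $[m]$. The lists are independent, and $\mathcal F$ denotes all of them. A *bundle* is an intersection of one set from each list. Counted with multiplicity there are $K=\prod_jK_j$ bundles, and
$$\sum_{i\le j}\ln K_i\le\sum_{i\le j}E_i+8\Lambda^2\le2^{j+1}\kappa+8\Lambda^2.\tag{7}$$

**Weight matrix.** Clusters $1,\dots,m$ are *niche* clusters, and the rest are *background* clusters. Let $\zeta=\eta/(sk\mathcal W)$, $w=\zeta/(K+1)$ and $M_0=\lceil k\mathcal W/w\rceil$.

With probability $1-\zeta$, a cluster emits a *marker* in $[k]$. A niche cluster emits its own index. A background cluster emits its own index with probability $1-\eta$, and otherwise a uniform element of $[m]$. Each marker stands for a separate group of $M_0$ items, one of which is selected uniformly.

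Of its remaining mass $\zeta$, a cluster gives $w$ to the item of each bundle containing it, and $w/\mathcal W$ to a private item. It spreads the rest evenly over $M_0$ filler items.

The largest entry of every column lies in $[w/\mathcal W,w]$. The $k\times k$ matrix of marker probabilities differs from $I$ by at most $2\eta$ in the $L_1$ norm of each column. So the independence of $W$ is at least $(1-\zeta)(1-2\eta)\ge\Gamma$. The number of items is $O(Kk^3s\mathcal W^2/\eta)$.

**Users.** Choose a bundle $S$ uniformly from the $K$ bundles. Let $\nu$ equal $\tau$ on $S$, zero on the other niche clusters, and $1/(k-m)$ on each background cluster. The user is $p=\nu/\|\nu\|_1$. Averaged over $\mathcal F$, the set $S$ contains each element of $[m]$ independently with probability $1/b$.

### 4.2 Analysis of the construction

Let $Q_0$ and $Q_1$ be the Poisson laws with means $\lambda$ and $\lambda+\mu$. Given $S$, let $Z_1,\dots,Z_m$ be independent, with $Z_c\sim Q_1$ for $c\in S$ and $Z_c\sim Q_0$ otherwise. Let $\mathcal A$ consist of the bundles and the singletons of $[m]$. Define
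$$\Phi=\mathbf E\max_{A\in\mathcal A}\sum_{c\in A}\Pr[c\in S\mid Z,\mathcal F].$$

**LEMMA 4.2.** *For some choice of $\mathcal F$, the expected utility of every rule is at most $(27+18\Phi/\kappa)/b$ times the expected optimum.*

*Proof.* Measure utility in units of $w$. The item of $S$ has utility $Y/(1+Y)$, where $Y=\tau|S|$. Averaging over $\mathcal F$ as well as $S$, Cauchy–Schwarz gives
$$\mathbf E\,\mathrm{OPT}\ge\frac{(\mathbf EY)^2}{\mathbf EY+\mathbf EY^2}\ge\frac{\tau m/b}{1+\tau+\tau m/b}\ge\frac{\tau\kappa b}9.$$

A bundle item or a private niche item has utility at most $\tau|A\cap S|$, for the corresponding $A\in\mathcal A$. Every other item has utility at most $2\tau\kappa$, and we assign it $A=\emptyset$. Some selection fails to be a marker with probability at most $s\zeta\le\tau\kappa$. So a rule earns at most $3\tau\kappa+\tau\,\mathbf E|A\cap S|$, where $A$ is its choice when given $s$ markers.

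Such markers can be simulated from $Z$. Take $Z_c$ copies of marker $c$ for $c\le m$. Add an independent Poisson number of copies of each background marker, with mean $2s(1-\eta)/(k-m)$, and shuffle. Given $S$, this is a sequence of independent markers of the user, whose length is an independent Poisson variable of mean $2s\|\nu\|_1\ge2s$. The length is at least $s$ with probability at least $1/2$.

Running the rule on the first $s$ of these markers shows that $\mathbf E|A\cap S|\le2\Phi$, even when the rule depends on $\mathcal F$. Comparing the two averages over $\mathcal F$ proves the lemma. ■

Define
$$\ell(z)=\frac{Q_1(z)}{Q_0(z)}=e^{-\mu}(1+L)^z,\qquad\psi(z)=\frac{\ell(z)}{b-1+\ell(z)}\le\frac{2\ell(z)}b.$$
To an observer who does not know the lists, the posterior probability of $c\in S$ is $\psi(Z_c)$. The next lemma shows that knowing them hardly helps. It applies the soft-covering argument of [15, 4] one level at a time.

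**LEMMA 4.3.** *Let $Z'$ be a copy of $Z$ independent of $\mathcal F$. Then*
$$\Phi\le\kappa+\mathbf E\max_{A\in\mathcal A}\sum_{c\in A}\psi(Z'_c).$$

*Proof.* Fix $c$ and write $S=A_1\cap\dots\cap A_h$. Let $\Pi_j$ be the law of $(Z,\mathbf 1_{c\in S})$, given $\mathcal F$, when $A_1,\dots,A_j$ are drawn from their lists and the later sets are fresh uniform subsets. Thus $\Pi_h$ is the true conditional law, and $\Pi_0$ is the unconditional law.

To compare $\Pi_j$ with $\Pi_{j-1}$, condition on $A_1,\dots,A_{j-1}$. Let $\Pi^A$ be the law when $A_j=A$ and the later sets are fresh, and let $\bar\Pi$ be its average over all $A\subseteq[m]$. Cauchy–Schwarz and the formula for the variance of a sample mean give
$$\mathbf E\Big\|\frac1{K_j}\sum_{A\in\mathcal F_j}\Pi^A-\bar\Pi\Big\|_1^2\le\frac1{K_j}\,\mathbf E_A\sum_\omega\frac{\Pi^A(\omega)^2}{\bar\Pi(\omega)}=\frac1{K_j}\prod_{d\le m}(1+\Delta_d).\tag{8}$$
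The equality holds because the laws factor over coordinates, with the indicator attached to coordinate $c$. Here
$$\Delta_d=\sum\frac{(\phi_1-\phi_0)^2}{2(\phi_0+\phi_1)}\le\tfrac12\|\phi_1-\phi_0\|_1\le1,$$
where $\phi_1$ and $\phi_0$ are the laws of coordinate $d$ when $d\in A$ and $d\notin A$.

Let $d\ne c$. Then $\Delta_d=0$ unless $d\in A_1\cap\dots\cap A_{j-1}$. In that event $\phi_0=Q_0$ and $\phi_1=Q_0+(2^j/b)(Q_1-Q_0)$. We have $\sum(Q_1-Q_0)^2/Q_0=e^{\mu L}-1\le2\mu L$ and $\|Q_1-Q_0\|_1\le2\mu$. Hence
$$\Delta_d\le\min\{(2^j/b)^2\mu L,\ (2^j/b)\mu\}.$$
Averaged over the earlier lists, these events are independent across $d$ and have probability $2^{1-j}$. So the expectation of (8) is at most $2e^{E_j}/K_j\le k^{-6}$. By convexity and summation over $j$,
$$\mathbf E\|\Pi_h-\Pi_0\|_1\le hk^{-3}\le k^{-2}.$$

Given $\mathcal F$, the mean of $\big|\Pr[c\in S\mid Z,\mathcal F]-\psi(Z_c)\big|$ equals
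$$\sum_z\big|(1-\psi(z_c))\,\Pi_h(z,1)-\psi(z_c)\,\Pi_h(z,0)\big|.$$
Every term vanishes when $\Pi_h$ is replaced by $\Pi_0$, so the sum is at most $\|\Pi_h-\Pi_0\|_1$. Replacing all posteriors in $\Phi$ by $\psi(Z_c)$ therefore costs at most $m/k^2$. The resulting maximum lies in $[0,m]$, so replacing $Z$ by $Z'$ costs at most $m/k^2$ more. The total is at most $1/k\le\kappa$. ■

We next show that no bundle captures much of a prescribed set.

**LEMMA 4.4.** *For a fixed $F\subseteq[m]$ of size $f$,*
$$\mathbf E\max_{A\in\mathcal A}|A\cap F|\le2f/b+6\sqrt{f\kappa}+9\Lambda^2.$$

*Proof.* If $f<\kappa$, the trivial bound $f$ suffices. Otherwise take the largest $j\in\{0,\dots,h\}$ with $2^j\le\sqrt{f/\kappa}$. Every bundle lies inside an intersection $A'$ of sets from the first $j$ lists. Each such $A'$ satisfies $\mathbf Ee^{|A'\cap F|}\le\exp(2f2^{-j})$. By Jensen's inequality and (7),
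$$\mathbf E\max_{A'}|A'\cap F|\le\ln\sum_{A'}\mathbf Ee^{|A'\cap F|}\le2f2^{-j}+2^{j+1}\kappa+8\Lambda^2.$$
The first term is at most $2f/b+4\sqrt{f\kappa}$, and the second is at most $2\sqrt{f\kappa}$. Singletons add at most 1. ■

Apply this lemma to the sets $\{c:\psi(Z'_c)>x\}$, whose sizes we call $f_x$, and integrate over $0\le x\le\max_c\psi(Z'_c)$. Since $\mathbf E\sum_c\psi(Z'_c)=m/b$, Lemma 4.3 gives
$$\Phi\le2\kappa+6\sqrt\kappa\int_0^1\sqrt{\mathbf Ef_x}\,dx+9\Lambda^2\,\mathbf E\max_c\psi(Z'_c).\tag{9}$$
To bound these terms we use two identities, valid for any nonnegative function $\varphi$ and any $r\ge0$:
$$\mathbf E[\psi(Z'_c)\varphi(Z'_c)]=\frac{\mathbf E_{Q_1}\varphi}b,\qquad\mathbf E_{Q_1}\ell^{\,r}=\exp\Big(\lambda\big[(1+L)^{r+1}-1-(r+1)L\big]\Big).\tag{10}$$

The last term of (9) measures the best bet on a single cluster. This is where the staircase enters. Put $\varepsilon=\sqrt\eta/(16\Lambda)$.

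**LEMMA 4.5.** *If $2\le b\le\varepsilon\beta$, then $\mu L\le1/(4\Lambda^2)$ and $\mathbf E\max_c\psi(Z'_c)\le9\kappa$.*

*Proof.* The hypothesis gives $b\le2\varepsilon\beta_{\rm lin}$, so the first claim follows from (6). For the second, it suffices to prove
$$Q_1(\ell>4k/b)\le1/b.\tag{11}$$
Indeed, $\psi\le8\kappa$ outside the event in (11). By (10), the coordinates inside that event have expected total $\psi$ at most $m/b^2\le\kappa$.

Suppose first that $L\le1/\Lambda$. Taylor's theorem applied to (10) gives $\mathbf E_{Q_1}\ell^\Lambda\le\exp(e\Lambda^2\mu L)\le2$. Hence $Q_1(\ell>4)\le2/k^2\le1/b$.

Suppose instead that $L>1/\Lambda$. Then
$$1+L\le2\Lambda L\le k\tau/\varepsilon^2,\qquad\lambda+\mu\le2\Lambda\mu\le s\tau/\varepsilon^2.$$
Let $t\ge1$ be the least integer with $(1+L)^t>k/b$. The first inequality gives $b^{2t+1}>\varepsilon^{2t}(k\mathcal W)^tk$. But $b^{2t+1}\le\varepsilon^{2t}\beta_t^{2t+1}$, so the maximum in $\beta_t$ must be attained by its second argument. Thus $b^{2t+1}\le\varepsilon^{2t}(k^2\mathcal W/s)^t$, which says that $(s\tau/\varepsilon^2)^t\le1/b$.

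Finally, $\ell(z)>k/b$ requires $z\ge t$, and this has $Q_1$-probability at most $(\lambda+\mu)^t\le1/b$. ■

*Proof of Theorem 4.1.* If $\varepsilon\beta<2$, the claim is trivial. Otherwise let $b$ be the largest power of two not exceeding $\varepsilon\beta$. Then $2\le b\le\beta_0=k$.

By (10), $\mathbf E\psi(Z'_c)^2\le2e/b^2$. So $\mathbf Ef_x\le k\min\{1,e/(bx)^2\}$, and the integral in (9) is $O(\Lambda\sqrt\kappa)$. Together with Lemma 4.5 this gives $\Phi=O(\Lambda^2\kappa)$. Lemma 4.2 then bounds the utility ratio by $O(\Lambda^2/b)$, as required.

It remains to count the items when $M$ is finite. By (6),
$$\sum_jE_j\le\min\Big\{\frac{2sb^3}{\eta k^2\mathcal W^2},\ \frac{2\Lambda sb}{k\mathcal W}\Big\}.$$
Since $b\le2\varepsilon\beta_{\rm cat}$, the number $b$ is at most $4\varepsilon$ times one of the two summands of $\beta_{\rm cat}$. In either case $\sum_jE_j\le\frac14\ln M$. By (7), the logarithm of the number of items is at most
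$$\tfrac14\ln M+8\Lambda^2+O\big(\log(ks\mathcal W/\eta)\big)\le\ln M.\quad■$$

*Proof of Theorem 2.1(c).* The upper bound is Theorem 3.1(ii). For the lower bound we may assume $\sqrt\eta\,\beta_{\rm lin}\ge2$. Let $b$ be the largest power of two not exceeding this number. Then $\mu L\le1$, $L\le1$ and $\kappa\ge\log^2k$.

The last term of (9) is $O(\kappa)$ because $\psi\le1$. By (10), $\mathbf E\psi(Z'_c)^3\le4e^4/b^3$, so the integral in (9) is $O(\sqrt\kappa)$. Thus $\Phi=O(\kappa)$, and Lemma 4.2 gives $b^*=\Omega(b)$. ■

## 5. STRONG BENCHMARK

The expected utility of a rule equals the probability that it predicts the user's next selection. One extra selection therefore lets us compare rules without knowing $W$, by standard empirical risk minimization. In this section $M$ is the actual number of items, and utilities are not rescaled.

**ALGORITHM 3.**

*Input:* A finite family $\mathcal R$ of rules, and $s+1$ selections from each user.

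*Output:* One item for each user.

*Description:* Run every rule on the first $s$ selections of every user. Return the recommendations of the rule that matched the last selection most often.

**THEOREM 5.1.** *Suppose every admissible matrix has a rule of factor $b$ for $s$ selections, where $1\le b\le2k$. There is a family $\mathcal R$, depending only on the parameters, with the following property. For every admissible $W$ and every population of*
$$N\ge CM^2k^2\log(Mks/\delta)$$
*users, Algorithm 3 obtains at least $1/(32b)$ of the optimal total utility with probability at least $1-\delta$.*

By Lemma 3.2, the restriction $b\le2k$ loses nothing.

*Proof.* Let $\rho=1/(6sMb)$. Divide $[0,1]^{M\times k}$ into cubes of side at most $\rho/M$. Choose an admissible matrix from each cube that contains one, and let $\mathcal R$ consist of the rules for these matrices. Then $\ln|\mathcal R|=O(Mk\log(Mks))$.

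If $W'$ represents the cube of $W$, then $\|Wp-W'p\|_1\le\rho$ for all $p$. Passing from $W'$ to $W$ changes the probability of a correct prediction by at most $(s+1)\rho$, and the optimum by at most $\rho$. Since $\mathrm{OPT}(p)\ge1/M$, the rule for $W'$ has factor $2b$ on $W$.

For any rule, the number of correct predictions and the realized total utility are both sums of $N$ independent variables in $[0,1]$. They have the same mean $u$. Put $x=\ln(3|\mathcal R|/\delta)$. By Chernoff bounds, with probability at least $1-\delta$ the following holds for every rule: both sums are at least $u/2-x$, and the first is at most $2u+x$.

Let $U^*\ge N/M$ be the optimal total utility. On this event the winning rule has at least $U^*/(4b)-x$ correct predictions. Its mean is therefore at least $U^*/(8b)-x$, and its realized utility is at least $U^*/(16b)-3x/2$. This is at least $U^*/(32b)$ once $N\ge48Mbx$. ■

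Replacing $s$ by $s+1$ changes $\beta$ by at most a factor of 2. So for $s\ge2$, Theorems 4.1 and 5.1 show that the strong benchmark obeys the same trade-off as Theorem 2.1.

**COROLLARY 5.2.** *Suppose each of $N\ge CM^2k\log(M/\delta)$ users makes two selections. To every user whose first selection is $i$, recommend the most common second selection among such users. With probability at least $1-\delta$, the total utility is within a factor $O\big((k^2\mathcal W)^{1/3}/\Gamma\big)$ of optimal.*

*Proof.* This is Algorithm 3 with $s=1$, where $\mathcal R$ consists of all $M^M$ maps from items to items. By Theorem 3.1(iii) and Lemma 3.2, some randomized rule has factor $b=\min\{2k,\,60\beta_1/\Gamma\}$. It is a mixture of members of $\mathcal R$, so one member has mean total utility at least $U^*/b$. The concentration argument above now applies with $\ln|\mathcal R|=M\ln M$. ■

## 6. NOTES AND OPEN PROBLEMS

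We have determined the value of $s$ selections up to powers of $\log k$ and factors depending on $\Gamma$. The lower bound holds for every fixed $\Gamma<1$. Thus even a slight overlap between clusters raises the worst-case factor for two selections from the order $\sqrt k$ of the disjoint model [10] to roughly $k^{2/3}$. Our bounds do not give the exact dependence on $\Gamma$ when it tends to 0 or 1 with $k$.

The general algorithm for the strong benchmark uses polynomial data but exponential time. Corollary 5.2 is efficient and covers the first plateau. We do not know whether the rest of the curve can be attained in polynomial time when $W$ is unknown, and we have not optimized the number of users.

Finally, the lower bound needs a catalog of at least quasi-polynomial size. When $M$ is a fixed power of $k$, our upper bounds still apply, but the exact exponents remain open.
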